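\documentclass[pre,amsmath,amssymb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsthm,dsfont}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\1}{\mathds{1}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Biorthogonal structure in Wigner--Wishart ensembles with free parameters:\\ polynomials, and iterated sums, products and ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For two classes of matrix expressions, we determine which combinations of independent complex Gaussian Wigner and uncorrelated Wishart matrices have biorthogonal eigenvalue statistics for all values of their parameters. The parameters are the scalar mean and the variance of each Wigner matrix, and the scale and degrees of freedom of each Wishart matrix. The first class consists of all noncommutative polynomials with real spectrum. In every sufficiently large dimension, the joint density is a Vandermonde determinant times a second determinant exactly for affine combinations, and for a scalar plus the product of a Wishart matrix with an affine combination of the other matrices. For every other polynomial this form is confined to a proper algebraic set of parameters. The second class consists of expressions built from scalars, sums, symmetrized products and inverses, with each matrix used once. In every dimension $n\ge2$, the eigenvalues are determinantal for all parameters, with any kernel whatever, exactly when the ensemble can be built by attaching one matrix at a time.
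\end{abstract}

\maketitle

\section{Introduction}
\label{Sec1}

The eigenvalues of complex Gaussian Wigner and Wishart matrices form determinantal processes, and most exact results about them rest on this fact. Problems in multivariate statistics, multiantenna communication and supergravity call for combinations of several such matrices. Kumar~\cite{Kumar} solved four of them: the ratio $aA(\1+bB)^{-1}$ of Wishart matrices, the weighted sum of a Wigner and a Wishart matrix, their product, and the weighted sum of two Wishart matrices. In each case the joint density of eigenvalues is a Vandermonde determinant times a second determinant, and all correlation functions follow. Such densities belong to Borodin's biorthogonal ensembles~\cite{Borodin} and are also called polynomial ensembles~\cite{KS}.

Many related results are known. The structure is present in products of Ginibre matrices~\cite{AKW,KS}. It survives the addition of a Wigner or Wishart matrix~\cite{CKW,KR} and multiplication by a Wishart matrix~\cite{KS,FIL}. Ensembles of derivative type, or P\'olya ensembles, give a common explanation~\cite{KK,FKK,CZ}. These results supply sufficient conditions. It has been remarked that combining two polynomial ensembles usually destroys the structure~\cite{Kieburg}, but we know of no published theorem that decides which expressions in Wigner and Wishart matrices possess it. It has therefore been unclear whether the solved models are a small sample of the solvable ones.

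Here we prove converse theorems for two classes of expressions. We ask that the structure be present for all values of the parameters of the constituent matrices, including the scalar mean of each Wigner matrix. Theorem~\ref{T1} treats polynomials with real spectrum, of any degree and in any number of matrices, in sufficiently large dimension. Only the weighted sum and the product of Ref.~\cite{Kumar}, with more summands and scalar terms allowed, have the structure. Theorem~\ref{T2} treats iterated sums, products and ratios in which each matrix occurs once, in every dimension $n\ge2$. It shows that the known operations generate all determinantal ensembles in this class. Special parameter values can give further solvable cases, and we do not classify those.

The first proof starts from the Giambelli identities for averaged Schur polynomials~\cite{BOS,ASW}. Its main difficulty is that a polynomial may contain terms, such as nested commutators, that vanish on all commuting matrices. We exclude them by deriving from high moments an inequality between the two largest eigenvalues, and then turning this inequality into a rank condition on a linearization. The use of semisimple linear pencils is borrowed from the theory of free loci~\cite{KV}. The second proof computes the interaction of two eigenvalues in a limit of small fluctuations, and finds a pole that no determinantal ensemble can have. The interaction resembles the covariance formula of Pastur and Vasilchuk for sums of large matrices~\cite{PV}.

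Section~\ref{Sec2} collects the facts about biorthogonal ensembles that we need. Sections~\ref{Sec3} and~\ref{Sec4} contain the two classifications, and Sec.~\ref{Sec5} lists what remains open. The two longer derivations are in the Appendices.

\section{Biorthogonal ensembles}
\label{Sec2}

The \emph{constituents} $A_1,\dots,A_d$ are independent $n\times n$ matrices, each of one of two types:
\begin{equation}
\text{Wigner: } A=c\1+\sqrt v\,X,\qquad\qquad \text{Wishart: } A=t\,GG^\dagger .
\end{equation}
Here $X$ is a standard Wigner matrix, with density proportional to $e^{-\tr X^2/2}$ on Hermitian matrices, and $G$ is an $n\times m$ standard complex Gaussian matrix. Each constituent has its own two \emph{parameters}: $c\in\mathbb R$ and $v>0$, or $t>0$ and an integer $m\ge n$. The letter $W$ always denotes a Wishart constituent. We have
\begin{equation}
\label{cum}
\langle e^{\tr ZA}\rangle=\exp\sum_{k\ge1}\frac{\kappa_k}{k}\tr Z^k,\qquad
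(\kappa_1,\kappa_2,\kappa_3,\dots)=(c,v,0,\dots)\quad\text{or}\quad\kappa_k=mt^k .
\end{equation}
All moments are therefore polynomials in the parameters.

We call a random matrix \emph{biorthogonal} if its eigenvalues are real and have joint density
\begin{equation}
\label{bio}
P(\lambda)=\Delta(\lambda)\det[f_j(\lambda_k)]_{j,k=1}^n,\qquad \Delta(\lambda)=\prod_{j>k}(\lambda_j-\lambda_k),
\end{equation}
with $\int|f_j(x)|(1+|x|)^{n-1}dx<\infty$. We call it \emph{determinantal} if its correlation functions are $R_r=\det[K(\lambda_j,\lambda_k)]_{j,k=1}^r$ for some measurable kernel $K$ and all $r\ge1$. Biorthogonal ensembles are determinantal~\cite{Borodin}.

For Hermitian $H$ and positive definite $Y$, write $H\star Y=Y^{1/2}HY^{1/2}$. This matrix has the eigenvalues of $HY$. Let $M(x)=(\alpha x+\beta)/(\gamma x+\delta)$ be a nonconstant real M\"obius map. If $H$ is unitarily invariant, biorthogonal, and independent of the constituents $A$ and $W$, then so are
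\begin{equation}
\label{moves}
M(H),\qquad H+A,\qquad H\star W
\end{equation}
unitarily invariant and biorthogonal. The first case is a change of variables, in which $(\gamma x+\delta)^{n-1}f_j(x)dx$ is pushed forward by $M$. In the second, $f_j$ is convolved with the density of $A_{11}$~\cite{CKW,KR}. In the third, $f_j(y)$ is replaced by $\int_0^\infty f_j(y/w)\,w^{m-n-1}e^{-w/t}dw$~\cite{FIL}. Normalizing constants have been omitted.

We also need a necessary condition. Let $H$ be biorthogonal with all moments finite. For polynomials $\phi_j$, Andr\'eief's formula gives
\begin{equation}
\label{form}
\big\langle \det[\phi_j(\lambda_k)]/\Delta(\lambda)\big\rangle=n!\,\det\Big[\int\phi_jf_k\Big].
\end{equation}
The alternating form on the left thus satisfies the Pl\"ucker relations. (To avoid questions of convergence, restrict the eigenvalues to $[-L,L]$ and let $L\to\infty$ in these quadratic relations.) This property is preserved by real affine changes of $H$ and by convergence of moments. On monomials the form takes the values $\pm\langle s_\nu\rangle$, where $s_\nu$ is the Schur polynomial of the eigenvalues. In particular, for $j\ge l\ge2$,
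\begin{equation}
\label{Giam}
\K_{j,l}(H):=\langle s_{(j,l)}\rangle-\langle s_{(j,1)}\rangle\langle s_{(l-1)}\rangle+\langle s_{(j)}\rangle\langle s_{(l-1,1)}\rangle=0 .
\end{equation}
These are cases of Theorem 2.2 of Ref.~\cite{ASW}. We abbreviate $\K=\K_{2,2}$. If $F_{jl\dots}$ is the joint cumulant of $\tr H^j,\tr H^l,\dots$, then expanding in power sums gives
\begin{equation}
\label{KP}
12\,\K=F_{1111}+6F_{11}^2+3F_{22}-4F_{13},
\end{equation}
the expression that appears in the Kadomtsev--Petviashvili equation.

Finally, let $(n)_\nu=\prod_{(i,j)\in\nu}(n+j-i)$. For independent matrices $H,H'$ whose laws are invariant under unitary conjugation, orthogonality of characters gives
\begin{equation}
\label{char}
\langle e^{\tr ZH}\rangle=\sum_\nu\frac{\langle s_\nu(H)\rangle}{(n)_\nu}\,s_\nu(Z),\qquad
\langle s_\nu(HH')\rangle=\frac{\langle s_\nu(H)\rangle\langle s_\nu(H')\rangle}{s_\nu(\1)} .
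\end{equation}
The first identity is one of formal series. Neither requires Hermiticity.

\section{Polynomials in Wigner and Wishart matrices}
\label{Sec3}

\subsection{Matrix model and classification}

Let $H=p(A_1,\dots,A_d)$, where $p$ is a nonconstant noncommutative polynomial with complex coefficients. We say that $p$ has \emph{real spectrum} if the eigenvalues of $H$ are almost surely real. By continuity they are then real for all Hermitian arguments that are positive semidefinite in the Wishart slots. This holds for every Hermitian polynomial, and also for products such as $AW$.

\begin{theorem}
\label{T1}
There is $n_0$, depending only on $d$ and the degree of $p$, such that the following holds for each $n\ge n_0$ and each $p$ with real spectrum. Suppose that
\begin{equation}
\label{list}
p=\ell,\qquad p=b+W\ell,\qquad\text{or}\qquad p=b+\ell W,
\end{equation}
where $b\in\mathbb R$ and $\ell$ is a real affine combination of constituents, not containing $W$ in the last two cases. Then $H$ is biorthogonal for all parameter values. For every other $p$ there is a nonzero polynomial $Q$ in the $2d$ parameters such that $H$ is not biorthogonal whenever $Q\ne0$.
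\end{theorem}

In particular, no nonlinear Hermitian polynomial is biorthogonal for generic parameters. The exceptional set cannot be omitted. For centered Wigner matrices of equal variance, $(A_1+iA_2)(A_1-iA_2)$ is a Wishart matrix. For $t_1=t_2$, the product $(W_1+W_2)A$ is biorthogonal.

The first assertion of the theorem follows from Eq.~\eqref{moves}. The rest of this section proves the second.

\subsection{Eigenvalue statistics for one and two constituents}

\begin{lemma}
\label{small}
Let $A,B$ be distinct constituents.
\begin{enumerate}
\item[(a)] For each $k\ge2$ and all large $n$, $\K(A^k)$ is not identically zero in the parameters.
\item[(b)] Let $\alpha+\beta=1$, with $\gamma=\alpha\beta$ real. If $\K(\alpha AB+\beta BA)$ is identically zero, then $\gamma=0$.
\item[(c)] For real $b,b'$,
\begin{equation}
\label{prodK}
\K\big((A+b)(B+b')\big)=n^2(n^2-1)\,\theta(A,b)\,\theta(B,b'),
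\end{equation}
where $\theta(A,b)=v^2$ for a Wigner matrix and $\theta(A,b)=-bmt^3$ for a Wishart matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $c=2$, $v=1/n$, or $m=n$, $t=1/n$. In both cases the limiting spectrum is $[0,4]$. As $n\to\infty$, the fourth cumulants of traces of powers tend to zero, and~\cite{Johansson,CD}
\[
\operatorname{Cov}(\tr A^j,\tr A^l)\to\sum_{r\ge1}r\binom{2j}{j+r}\binom{2l}{l+r}=\frac{jl}{2(j+l)}\binom{2j}{j}\binom{2l}{l}.
\]
With $b_j=\binom{2jk}{jk}$, Eq.~\eqref{KP} gives
\[
12\,\K(A^k)\to\tfrac{3k}{8}\big(kb_1^4+4b_2^2-4b_1b_3\big).
\]
There is a prime between $3k$ and $4k$. For $k\le8$ this is seen by inspection, and for larger $k$ it follows from the existence of a prime in $(x,6x/5)$ for $x\ge25$~\cite{Nagura}. This prime divides $b_2$ and $b_3$ but not $kb_1$, so the limit is nonzero.

(b) Put $H=\alpha AB+\beta BA$. Suppose first that one constituent, say $A$, is Wishart. The identity $\K=0$ is polynomial in $m$, so we may set $m=t=1$, that is, $A=uu^\dagger$ with a Gaussian vector $u$. Then $H$ has rank at most two, and the elementary symmetric functions of its eigenvalues are
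\[
e_1=u^\dagger Bu,\qquad e_2=\gamma\big[(u^\dagger Bu)^2-|u|^2\,u^\dagger B^2u\big].
\]
In terms of these,
\[
\K=\langle e_2^2\rangle-\langle e_1e_2\rangle\langle e_1\rangle+\langle e_1^2-e_2\rangle\langle e_2\rangle .
\]
Choose $B$ with $\kappa_1=1$ and $\kappa_2=\epsilon^2\to0$. Then $e_1=|u|^2+O(\epsilon)$ and $e_2=O(\epsilon^2)$ in all moments, and the mean of $e_2$ given $u$ is $-\gamma\epsilon^2(n-1)|u|^4$. Hence
\[
\K=\gamma\epsilon^2(n-1)\big[\langle|u|^6\rangle\langle|u|^2\rangle-\langle|u|^4\rangle^2\big]+O(\epsilon^3)=n^2(n^2-1)\gamma\epsilon^2+O(\epsilon^3),
\]
and $\gamma=0$.

If both constituents are Wigner, take them standard and put $\delta=1-2\gamma$. For $Z=\operatorname{diag}(z_j)$ and $p_k=\tr Z^k$, Gaussian integration gives
\begin{align*}
\log\langle e^{\tr ZH}\rangle&=-\tfrac12\sum_{j,k}\log\big[1-\gamma(z_j^2+z_k^2)-\delta z_jz_k\big]\\
&=n\gamma p_2+\tfrac12\delta p_1^2+\tfrac12n\gamma^2p_4+\tfrac14(2\gamma^2+\delta^2)p_2^2+\gamma\delta\,p_1p_3+O(Z^6).
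\end{align*}
In the exponential, $s_{(2)}$ and $s_{(1,1)}$ have coefficients $\delta/2\pm n\gamma$, and $s_{(2,2)}$ has coefficient $(n^2+1)\gamma^2+\frac34\delta^2-\gamma\delta$. By Eq.~\eqref{char},
\[
\K=n^2(n^2-1)(\gamma^2-\gamma\delta+\delta^2)>0 .
\]
So the hypothesis of (b) is never met in this case.

(c) Let $\kappa_k$ be the coefficients in Eq.~\eqref{cum} for $A+b$, and put $x=\kappa_1^4-\kappa_1\kappa_3$, $y=\kappa_1^4-\kappa_2^2$. The numbers $c_\nu=\langle s_\nu(A+b)\rangle/(n)_\nu$ satisfy
\[
12c_{(2,2)}=4x-3y,\qquad 3c_{(2,1)}c_{(1)}=x,\qquad 4c_{(2)}c_{(1,1)}=y .
\]
With primes referring to $B+b'$, the second identity in Eq.~\eqref{char} yields
\[
\frac{\K}{n^2(n^2-1)}=\frac{(4x-3y)(4x'-3y')-4xx'+3yy'}{12}=(x-y)(x'-y').
\]
Finally, $x-y=\kappa_2^2-\kappa_1\kappa_3=\theta(A,b)$.
\end{proof}

\subsection{Arbitrary polynomials}

Call $p$ \emph{admissible} if it has real spectrum and the form in Eq.~\eqref{form} satisfies the Pl\"ucker relations identically in the parameters. If $p$ has real spectrum and is not admissible, any violated relation supplies the polynomial $Q$. It remains to show that an admissible $p$ appears in Eq.~\eqref{list}.

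Two operations preserve admissibility. The first is \emph{freezing} a constituent to a positive scalar $a$. This is the limit $v\to0$ with $c=a$, or $m\to\infty$ with $t=a/m$. For the second, consider the Newton polytope of $p$, the convex hull of the multidegrees of its words. Let $q$ be the part of $p$ whose multidegree is a given vertex. Choose real weights $w_i$ for which this vertex has strictly largest weighted degree. Rescaling $A_i$ by $T^{w_i}$ only changes the parameters, and after division by a power of $T$ the polynomial tends to $q$ as $T\to\infty$. Thus every \emph{vertex part} $q$ is admissible. Let its multidegree be $(k_1,\dots,k_d)\neq0$.

\emph{Step 1: $q$ does not vanish on scalars.} Suppose it does. Expand $q(a_1\1+\epsilon X_1,\dots,a_d\1+\epsilon X_d)$ in $\epsilon$, and let $\epsilon^jq_j(a;X)$ be the first term that is not identically zero in $(a,X)$. Then $j\ge1$. Replacing $a$ by $a+\epsilon c$ shows that $q_j(a;X)$ is unchanged when scalars are added to the $X_i$.

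Fix $a$ with positive entries and $q_j(a;\cdot)\ne0$. Choose $A_i$ with $\kappa_1=a_i$ and $\kappa_2/\epsilon^2\to v_i>0$. By Eq.~\eqref{cum}, $(A_i-a_i)/\epsilon$ converges in moments to a centered Wigner matrix of variance $v_i$. So $q_j(a;\cdot)$ has real spectrum on all Hermitian matrices, and it satisfies Eq.~\eqref{Giam} on centered Wigner matrices with arbitrary variances. The same holds for any of its vertex parts. Such a part is still unchanged by scalar shifts, because an infinitesimal shift of $X_i$ lowers all multidegrees by the same vector. Lemma~\ref{core} in Appendix~\ref{AppA} shows that no such polynomial exists.

Therefore $q$ equals $C\prod a_i^{k_i}$ on scalars, with $C\ne0$. The constant $C$ is real because the spectrum is real.

\emph{Step 2: $q$ is a real multiple of $A_i$, or of $A_iA_j$ with $i\ne j$.} Freezing all constituents but one, Lemma~\ref{small}(a) gives $k_i\le1$.

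If $q$ involves two constituents, normalize it to $\alpha AB+\beta BA$ with $\alpha+\beta=1$. Then
\[
\tr q^2=(1-2\alpha\beta)\tr ABAB+2\alpha\beta\tr A^2B^2 .
\]
Both traces on the right are real and in general they differ, so $\alpha\beta$ is real. Lemma~\ref{small}(b) gives $\alpha\beta=0$.

If $q$ involves three or more constituents, freeze all but three and normalize the sum of the six coefficients to one. Let $\omega_{ij}$ be the total coefficient of the words in which $A_i$ precedes $A_j$. Freezing the third constituent shows that $\omega_{ij}\in\{0,1\}$. The total coefficient of the cyclic shifts of $A_1A_2A_3$ is
\[
c_+=\omega_{12}+\omega_{23}+\omega_{31}-1\in\mathbb Z .
\]
But then $\operatorname{Im}\tr q=(2c_+-1)\operatorname{Im}\tr A_1A_2A_3$ does not vanish identically, a contradiction.

\emph{Step 3: assembling the terms.} The Newton polytope lies in the unit cube, so each of its lattice points is a vertex. Step 2 therefore describes all terms of $p$:
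\[
p=b+\sum_ib_iA_i+\sum_{i\ne j}c_{ij}A_iA_j,\qquad c_{ij}c_{ji}=0,
\]
with real coefficients. Join $i$ and $j$ by an edge if $c_{ij}+c_{ji}\ne0$. If there are no edges, $p$ is affine.

Given an edge, freeze all other constituents. Up to an affine change we obtain a product as in Lemma~\ref{small}(c). One of the two factors $\theta$ in Eq.~\eqref{prodK} must vanish identically in the frozen values and the parameters. This means that one end of the edge is Wishart, and that the other end occurs in no other term of $p$. Hence every component of the graph that contains an edge is a star with a Wishart center, whose leaves have no linear terms.

Let $A_i$ be the center of a star and $A_j$ a leaf. Suppose that $p$ involves some $A_l$ outside this star, and freeze all other constituents at generic values. The part of $\tr p^2$ that is linear in each of $A_i,A_j,A_l$ is then a nonzero real multiple of $\tr A_iA_jA_l$ or of its complex conjugate. This is impossible, since by scaling each multihomogeneous part of $\tr p^2$ must be real. Similarly, $p$ cannot contain both $A_iA_j$ and $A_lA_i$, since $\tr p^2$ would have a nonreal part proportional to $\tr A_i^2A_jA_l$. So $p$ consists of a constant and one star, with the center always on the same side. This is Eq.~\eqref{list}, and Theorem~\ref{T1} is proved.\qed

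\section{Iterated sums, products and ratios}
\label{Sec4}

\subsection{Matrix model and probability density}

A \emph{composite} is an expression obtained from constituents by the operations
\begin{equation}
X\mapsto M(X),\qquad (X,Y)\mapsto X+Y,\qquad (X,Y)\mapsto X\star Y,
\end{equation}
with each constituent used once. The real M\"obius maps $M$ are fixed as part of the expression. They account for weights, scalar terms and inverses. In a product, $Y$ is required to be positive definite whenever its Wishart constituents are. The first three models of Ref.~\cite{Kumar} have the eigenvalues of composites, as does the fourth when its covariance matrix is scalar.

Evaluating a composite at $n=1$ gives a rational function of $a_1,\dots,a_d$, its \emph{scalar function}. A composite is \emph{affine} if this function is affine. It is \emph{monomial} if all its constituents are Wishart and this function is $C\prod a_i^{\pm1}$. A \emph{chain} is a composite obtained from a single constituent by repeating the operations in Eq.~\eqref{moves}.

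\begin{theorem}
\label{T2}
Fix $n\ge2$. For a composite $H$ the following are equivalent.
\begin{enumerate}
\item[(i)] $H$ is determinantal for all parameter values.
\item[(ii)] $H$ is biorthogonal for all parameter values.
\item[(iii)] There is a chain in the same constituents that has the law of $H$ for all parameter values.
\item[(iv)] Every sum in the expression for $H$ has an affine operand, and every product has a monomial operand.
\end{enumerate}
\end{theorem}

For example, the ratio $W_1\star(\1+W_2+\dots+W_d)^{-1}$, with one signal and any number of interferers, is biorthogonal for all parameters. In contrast, there are parameters for which each of
\[
(W_1+W_2)\star(\1+W_3)^{-1},\qquad W_1^{-1}+W_2^{-1},\qquad W_1\star W_2+W_3\star W_4
\]
has no correlation kernel at all.

We already know that (iii) implies (ii), and that (ii) implies (i). To derive (iv) from (i), we let the constituents concentrate near scalars. Choose a \emph{base point} $a^0$, positive in the Wishart slots, at which all intermediate scalar values in the expression are finite and nonzero. For rational $\mu_i>0$, give $A_i$ the density proportional to $e^{-N\tr V_i(A_i)}$, where
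\begin{equation}
\label{V}
V_i(a)=\tfrac12\mu_i(a-a_i^0)^2\qquad\text{or}\qquad V_i(a)=\mu_i\big(a/a_i^0-\log a\big).
\end{equation}
These are Wigner and Wishart laws, the latter with $m_i=n+N\mu_i$. We let $N\to\infty$ through values for which all $m_i$ are integers.

For each subexpression $X$, let $I_X(u)$ be the minimum of $\sum_i[V_i(a_i)-V_i(a_i^0)]$ over scalar arguments near $a^0$ at which $X$ takes the value $u$. Near the base value $u^0$ this is an analytic function with a nondegenerate minimum. As the value $x$ of $H$ varies near $x^0$, the minimizer defines analytic functions $a_i(x)$. At each sum or product $e$, with operands $X,Y$ taking the values $u,w$, stationarity defines a multiplier
\begin{equation}
\label{mult}
z_e=I_X'(u)=I_Y'(w)\quad\text{(sum)},\qquad z_e=uI_X'(u)=wI_Y'(w)\quad\text{(product)}.
\end{equation}
These relations show that all $a_i$ and $z_e$ have nonzero derivative at $x^0$. From now on a tilde denotes evaluation at a second point $\tilde x$. Define the \emph{pair factor}
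\begin{equation}
\label{Pi}
\Pi(x,\tilde x)=(x-\tilde x)\,\frac{\prod_i(a_i-\tilde a_i)}{\prod_e(z_e-\tilde z_e)} .
\end{equation}

\begin{lemma}
\label{laplace}
Let $P_N$ be the joint density of eigenvalues of $H$. There are an open interval $J\ni x^0$, constants $C_N$ and a positive continuous function $h$ such that
\begin{equation}
\label{limit}
C_N\,e^{N\sum_jI_H(\lambda_j)}P_N(\lambda)\longrightarrow\prod_jh(\lambda_j)\prod_{j<k}\Pi(\lambda_j,\lambda_k)\qquad\text{in }L^1(J^n).
\end{equation}
Moreover, $P_N>0$ almost everywhere on $J^n$ for large $N$.
\end{lemma}

The proof is in Appendix~\ref{AppB}.

\subsection{Eigenvalue statistics}

\emph{Step 1: a rank condition.} Assume (i), and take $N$ large. Form the Schur complement of the correlation kernel with respect to $n-1$ generic points of $J$. On three further generic points it has nonzero diagonal, because $P_N>0$. Its principal minors of sizes two and three vanish, because $R_{n+1}=R_{n+2}=0$. Normalizing the diagonal to one, its entries satisfy $k_{ij}k_{ji}=1$ and $c+c^{-1}=2$, where $c=k_{12}k_{23}k_{31}$. So it has rank one.

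The kernel thus has rank $n$ on $J$, and $P_N=\det[f_j(\lambda_k)]\det[g_j(\lambda_k)]$ almost everywhere on $J^n$. For fixed $\lambda_3,\dots,\lambda_n$, each determinant has rank at most two as a kernel in $(\lambda_1,\lambda_2)$. So $P_N$ has rank at most four. Vanishing of $5\times5$ minors passes to an almost everywhere convergent subsequence in Eq.~\eqref{limit}. Using continuity in $\mu$, we obtain
\begin{equation}
\label{rank}
\Pi\text{ has rank at most four near }(x^0,x^0),\text{ for all base points and all }\mu_i>0 .
\end{equation}

Property~\eqref{rank} is unaffected by a final M\"obius map. It also survives freezing $A_i$ at a generic value $a_i^0$. Indeed, let $e$ be the first sum or product that involves $A_i$. Equations~\eqref{mult} are analytic in $1/\mu_i$ at zero, and $a_i=a_i^0+Cz_e/\mu_i+O(\mu_i^{-2})$ with $C\ne0$. So $\mu_i\Pi$ tends to $C$ times the pair factor of the frozen composite. In particular, every subexpression has property~\eqref{rank}.

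\emph{Step 2: an obstruction.} Consider $X+Y$ or $X\star Y$, with multiplier $z$. Call the operand $X$ \emph{obstructing} if, for one of its scalar arguments $a$, the following hold along the curve of minimizers.
\begin{itemize}
\item The factors of Eq.~\eqref{Pi} that belong to $X$ combine to a constant times $a-\tilde a$.
\item The value $u$ of $X$ and the multiplier $z=R_X(a)$ are rational functions of $a$.
\item Besides its simple zero at the base point, $R_X$ has a zero on the Riemann sphere at which $u=\infty$. In a product, $u=0$ is also allowed there.
\end{itemize}
We claim that property~\eqref{rank} fails if both operands are obstructing.

Let $b$ and $w$ denote the argument and value for $Y$. Up to a constant,
\[
\Pi=\frac{(x-\tilde x)(a-\tilde a)(b-\tilde b)}{z-\tilde z}\qquad\text{on the curve}\quad\Sigma:\ z=R_X(a)=R_Y(b).
\]
Multiplying all the $\mu_i$ in $Y$ by a common number multiplies $R_Y$ by that number and leaves $w(b)$ unchanged. We may thus assume that $R_X$ and $R_Y$ have no common critical value other than $0$ or $\infty$.

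Then $\Sigma$ is irreducible, by a standard monodromy argument. Consider the normal subgroup generated by loops around the finite nonzero critical values of $R_X$. It acts trivially on the fiber of $R_Y$. Its orbits on the fiber of $R_X$ define an intermediate cover that is branched only over $0$ and $\infty$, and hence has the form $z=y^k$. Since $R_X$ has a simple zero, $k=1$. The subgroup is therefore transitive on the fiber of $R_X$, and the full monodromy group is transitive on the product of the two fibers.

If $\Pi$ has finite rank near the base point, it is a linear combination of products of its own sections, which are rational functions on $\Sigma$. This identity extends to $\Sigma\times\Sigma$. So $\Pi$ is regular whenever both its arguments avoid a certain finite set.

Take a small generic $z$. Let $a_1,b_1$ be its preimages near the base zeros, and $a_2,b_2$ preimages near the additional zeros. The denominator of $\Pi$ vanishes at the pair of points $(a_1,b_1),(a_2,b_2)$, and also at the pair $(a_1,b_2),(a_2,b_1)$. Regularity forces $x=\tilde x$ at both pairs. For a sum this says
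\[
u_1+w_1=u_2+w_2,\qquad u_1+w_2=u_2+w_1,
\]
so $u_1=u_2$. For a product it gives $u_1^2=u_2^2$. Both conclusions fail as $z\to0$, since $u_1\to u^0\notin\{0,\infty\}$ while $u_2$ tends to $0$ or $\infty$. The claim follows.

\emph{Step 3: separable scalar functions.} Consider a composite $M(X_1+X_2)$ or $M(X_1\star X_2)$. Suppose that its scalar function is a sum of two functions, one of the arguments of $X_1$ and one of those of $X_2$. Taking a mixed derivative gives $M''=0$ or $(xM')'=0$, respectively. The second equation has no M\"obius solution. So the operation is a sum and $M$ is affine.

If the scalar function is instead a product of two such functions, the same argument applies to $\log|M|$. It shows that the operation is a product and $M(x)=Cx^{\pm1}$.

By induction, an affine composite is an affine combination of its constituents. Since $(X\star Y)^{-1}=X^{-1}\star Y^{-1}$, a monomial composite is a constant times an iterated $\star$ product of matrices $W_i^{\pm1}$.

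\emph{Step 4: products.} Let $X$ be an operand of a product that is not monomial. Either it contains a Wigner constituent, or the logarithmic derivative of its scalar function with respect to some $\log a_i$ is not identically $\pm1$. Freezing the other constituents generically leaves $M(A)$, not of the form $CW^{\pm1}$. Here
\[
z=\frac{V'(a)(\alpha a+\beta)(\gamma a+\delta)}{\alpha\delta-\beta\gamma}.
\]
This vanishes at each finite zero or pole of $M$, except at $a=0$ when $A$ is Wishart. Such a point exists unless $A$ is Wishart and the zero and pole of $M$ are $0$ and $\infty$ in some order. That case is excluded, so $M(A)$ is obstructing. By Step 2, a product with property~\eqref{rank} has a monomial operand.

\emph{Step 5: sums.} Let $X$ be an operand of a sum that is not affine. If its scalar function is not affine in some single argument, freezing leaves $M(A)$ with $\gamma\ne0$. Then
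\[
z=\frac{V'(a)(\gamma a+\delta)^2}{\alpha\delta-\beta\gamma}
\]
vanishes at the pole of $M$, so $M(A)$ is obstructing.

Otherwise some mixed second derivative is nonzero. Freezing then leaves two constituents and a scalar function $C(a+b)(y+b')+b''$ with $C\ne0$. By Step 3 this composite is a product, up to the additive constant $b''$. By Step 4 one of its factors is monomial. We may thus assume that $b'=0$ and that $y$ is a Wishart argument, with base value $y^0$ and weight $\mu$. The inner multiplier $\zeta$ (up to sign), the value and the outer multiplier are
\[
\zeta=(a+b)V'(a)=\mu\,(y/y^0-1),\qquad u=C(a+b)y+b'',\qquad z=\frac{V'(a)}{Cy}.
\]
Since $y$ is affine in $\zeta$, the factors $y-\tilde y$ and $\zeta-\tilde\zeta$ cancel in Eq.~\eqref{Pi}. As $a\to\infty$ we have $z\to0$ and $u\to\infty$. So this operand is obstructing too. By Step 2, a sum with property~\eqref{rank} has an affine operand. Together with Step 4, this shows that (i) implies (iv).

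\emph{Step 6: building the chain.} Assume (iv), and argue by induction on the expression. All composites are unitarily invariant, so their laws are determined by their eigenvalues. By Step 3, an affine operand can be added one constituent at a time, using $X+CA=C(X/C+A)$.

A monomial operand has a definite sign. After extracting the sign we may take it to be the second factor of the product. The matrices $X\star(Y_1\star Y_2)$ and $(X\star Y_2)\star Y_1$ have the same eigenvalues, and $X\star W^{-1}=(X^{-1}\star W)^{-1}$. So a monomial operand can also be attached one constituent at a time. This gives (iii) and proves Theorem~\ref{T2}.\qed

The proof also locates the failure. If (iv) does not hold, $\Pi$ has rank greater than four on a nonempty open set of $(a^0,\mu)$. For each such point with rational $\mu$, the ensemble defined by Eq.~\eqref{V} is not determinantal once $N$ is large.

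\section{Conclusion and Outlook}
\label{Sec5}

We have classified the combinations of complex Wigner and Wishart matrices that are biorthogonal for all parameter values, within two classes. For polynomials with real spectrum in large dimension, there are only affine combinations and, up to a scalar term, their products with one further Wishart matrix. For sums, products and ratios with no repeated matrix, there are only chains. In the second class, allowing an arbitrary determinantal kernel adds nothing.

Three questions remain open. First, we have not described the exceptional parameter sets. In particular, centered Wigner matrices form a special subfamily, and our theorems do not decide in general what happens there. The explicit formulas in Lemma~\ref{small}, and Lemma~\ref{core}, do show that the anticommutator and the commutator of two centered Wigner matrices are not biorthogonal, the latter for large $n$. Second, we have not treated expressions that contain both inverses and repeated constituents, or Wishart matrices with nonscalar covariance. Third, one may ask the corresponding question about Pfaffian structure for real and quaternion matrices.

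\appendix

\section{Polynomials invariant under scalar shifts}
\label{AppA}

\begin{lemma}
\label{core}
Let $q\ne0$ be a noncommutative polynomial of total degree $k\ge1$ that is homogeneous in each of its $d$ variables and unchanged when scalars are added to them. Put $D=1+d+\dots+d^k$, and let $n\ge2D^2$. Suppose that $q$ has real spectrum on all Hermitian $n\times n$ matrices. Then, for independent standard Wigner matrices $X_i$, the matrix $q(X_1,\dots,X_d)$ violates one of the identities~\eqref{Giam}.
\end{lemma}

\begin{proof}
Assume that all the identities hold. We may suppose that every variable occurs in $q$. For a Hermitian tuple $A$, put $\|A\|^2=\sum_i\tr A_i^2$, and order the eigenvalues of $q(A)$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$.

The matrix $q(A)$ is not always nilpotent. To see this, label the edges of a directed $k$-cycle by a word occurring in $q$, and let $B_i$ be the adjacency matrix of the edges labeled $i$. Then $q(B)$ is diagonal and nonzero. Hermitian tuples are Zariski dense in complex tuples, so the assertion follows. We normalize $q$ so that the maximum of $|\lambda_1|$ on $\|A\|=1$ is one.

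\emph{Step 1: an inequality for two eigenvalues.} We show that
\begin{equation}
\label{two}
|\lambda_1|^{2/k}+|\lambda_2|^{2/k}\le\|A\|^2 .
\end{equation}
For a real diagonal matrix $\Lambda$ one has~\cite{FK}
\[
s_{(j,l)}(\Lambda)=s_{(j,l)}(\1)\int_{U(n)}dU\,(U\Lambda U^\dagger)_{11}^{\,j-l}\,\big[{\det}_2(U\Lambda U^\dagger)\big]^l,
\]
where $\det_2$ is the leading $2\times2$ minor. The integrand is nonnegative when $j$ and $l$ are even. Let $L=j+l\to\infty$ through such values, with $j/L\to\alpha\in[1/2,1)$.

The radius $\|X\|$ is independent of the direction of $X$, and
\[
\log\langle\|X\|^{kL}\rangle=\tfrac{kL}{2}\log(kL/e)+O(\log L).
\]
Fix $A$ with $\|A\|=1$ and $\lambda_2\ne0$. Restrict the direction of $X$ to a small neighborhood of $A$, and $U$ to a neighborhood of a permutation that brings $\lambda_1,\lambda_2$ to the first two positions. This gives
\[
\liminf\ (kL/e)^{-k/2}\langle s_{(j,l)}\rangle^{1/L}\ge|\lambda_1|^\alpha|\lambda_2|^{1-\alpha}.
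\]
On the other hand, $|s_\nu(q(X))|\le s_\nu(\1)\|X\|^{k|\nu|}$, and $s_\nu(\1)$ grows polynomially in $|\nu|$. Equation~\eqref{Giam} therefore gives
\[
\limsup\ (kL/e)^{-k/2}\langle s_{(j,l)}\rangle^{1/L}\le\big[\alpha^\alpha(1-\alpha)^{1-\alpha}\big]^{k/2}.
\]
The choice $\alpha=|\lambda_1|^{2/k}/(|\lambda_1|^{2/k}+|\lambda_2|^{2/k})$ yields Eq.~\eqref{two}. If $\lambda_2=0$, the inequality holds by normalization.

\emph{Step 2: an extremal tuple.} Choose $A^0$ with $\|A^0\|=|\lambda_1|=1$, and an eigenvector for $\lambda_1$. Apply to this vector all words of length at most $k$ in the $A_i^0$, and let $E$ be the resulting span. Then $\dim E\le D$. Compressing the $A_i^0$ to $E$ preserves the eigenvalue $\lambda_1$, and it strictly lowers the norm unless it changes nothing. By extremality, the $A_i^0$ are supported on $E$.

Subtracting $(\tr A_i^0/n)\1$ from $A_i^0$ does not change $q$, so extremality also gives $\tr A_i^0=0$. No $A_i^0$ is zero, because $q$ is homogeneous of positive degree in each variable. Hence
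\begin{equation}
\label{ranktwo}
\operatorname{rank}A_i^0\ge2\qquad\text{for every }i .
\end{equation}

By Eq.~\eqref{two}, $q(A^0)$ has one simple eigenvalue $\pm1$, and its other eigenvalues are zero. Near $A^0$ the function $\|A\|^2-|\lambda_1|^{2/k}$ is therefore smooth and nonnegative, and it vanishes at $A^0$. For Hermitian $B$ it is $O(\epsilon^2)$ at $A^0+\epsilon B$. A second use of Eq.~\eqref{two} shows that $\lambda_2=O(\epsilon^k)$ there. By homogeneity, all but one of the eigenvalues of $q(\tau A^0+B)$ stay bounded as $\tau\to\infty$. Consequently
\begin{equation}
\label{deg}
\deg_\tau\det\big[\1-q(\tau A^0+B)\big]\le k .
\end{equation}
This is a set of polynomial identities in $B$, so it holds for all complex tuples $B$.

\emph{Step 3: a graded linearization.} Let $\mathcal V$ have a basis $e_\omega$ indexed by the words of length less than $k$. Define $L_ie_\omega=e_{i\omega}$ if $|\omega|<k-1$, and $L_ie_\omega=q_{i\omega}e_\emptyset$ if $|\omega|=k-1$. Here $q_{i\omega}$ is the coefficient of the word $i\omega$ in $q$. A Schur complement gives
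\begin{equation}
\label{lin}
\det\big[\1-q(B)\big]=\det\Big[\1-\sum_iL_i\otimes B_i\Big].
\end{equation}
Let $\mathbf k$ be the multidegree of $q$. The multidegrees of words define a grading of $\mathcal V$ by $\mathbb Z^d/\mathbb Z\mathbf k$. In this grading $L_i$ has degree equal to the $i$th unit vector, and these $d$ degrees are distinct.

Let $\mathfrak A$ be the span of the nonempty words in the $L_i$, and let
\[
\mathfrak J=\{S\in\mathfrak A:\ \tr SS'=0\text{ for all }S'\in\mathfrak A\}.
\]
This is a graded ideal. Its elements satisfy $\tr S^r=0$ for $r\ge2$, so they are nilpotent, and hence $\mathfrak J$ is nilpotent. Replace $\mathcal V$ by $\bigoplus_r\mathfrak J^r\mathcal V/\mathfrak J^{r+1}\mathcal V$. This preserves the grading, all traces and Eq.~\eqref{lin}, and it makes $\mathfrak J$ act as zero. We may thus assume that the trace form on $\mathfrak A$ is nondegenerate. Since $\dim\mathcal V\le D$, words of length at most $D^2$ span $\mathfrak A$.

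\emph{Step 4: the linearization has rank $k$ at $A^0$.} Put $T=\sum_iL_i\otimes A_i^0$, acting on $\mathcal V\otimes E$. By Eq.~\eqref{lin}, $\det(\1-\tau T)=1\mp\tau^k$. So $T$ has exactly $k$ nonzero eigenvalues.

Take $\xi,\eta\in E$ and a word $i_1\cdots i_r$ with $r\le D^2$. Choose orthonormal vectors $g_1,\dots,g_{r-1}$ orthogonal to $E$, which is possible because $n\ge2D^2$. Put $g_0=\epsilon\xi$, $g_r=\eta$, and
\[
B_i=\sum_{j:\ i_j=i}g_{j-1}g_j^\dagger .
\]
Eliminating the strictly triangular block on the new vectors gives
\[
\det\big[\1-q(\tau A^0+B)\big]=\det(\1-\tau T-\epsilon S),\qquad S=L_{i_1}\cdots L_{i_r}\otimes\xi\eta^\dagger .
\]
Differentiate at $\epsilon=0$ and use Eq.~\eqref{deg}. It follows that $\tr[(\1-\tau T)^{-1}S]$ is bounded as $\tau\to\infty$. By linearity this holds for every $S\in\mathfrak A\otimes\operatorname{End}E$.

Let $T_0$ be the part of $T$ on its generalized kernel. Then $(\1-\tau T)^{-1}=\sum_{j\ge1}\tau^jT_0^j+O(1)$, so $\tr T_0S=0$ for all these $S$. But $T_0$ is a polynomial in $T$ without constant term, and therefore belongs to $\mathfrak A\otimes\operatorname{End}E$. The trace form on this algebra is nondegenerate, so $T_0=0$. Thus $\operatorname{rank}T=k$.

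\emph{Step 5: the contradiction.} Total degree modulo $k$ divides $\mathcal V\otimes E$ into $k$ layers, and $T$ maps each layer to the next. The rank of $T$ is the sum of the ranks of these $k$ maps. None of them vanishes, since $T$ is not nilpotent. Because the $L_i$ have distinct degrees, each of the maps has a nonzero block, between two graded pieces, that is the tensor product of a block of a single $L_i$ with $A_i^0$. By Eq.~\eqref{ranktwo} this block has rank at least two. Hence $\operatorname{rank}T\ge2k$, contrary to Step 4.
\end{proof}

\section{Matrix integrals}
\label{AppB}

We prove Lemma~\ref{laplace} by induction on the expression. The induction statement is the following. For each subexpression $X$, the law of $X$ is the sum of a positive measure of mass $O(e^{-\varepsilon N})$, for some $\varepsilon>0$, and a unitarily invariant density
\begin{equation}
\label{ind}
N^{n^2/2}e^{-N\tr I_X(X)}\,[\Phi_X(X)+o(1)]
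\end{equation}
on a small operator-norm ball around $u^0\1$. The error is uniform on the ball, and $\Phi_X$ is continuous and positive. In terms of the eigenvalues $u_j$,
\[
\Delta(u)\,\Phi_X\doteq\prod_{j<k}\sigma_X(u_j,u_k),\qquad \sigma_X=\frac{\prod_i(a_i-\tilde a_i)}{\prod_e(z_e-\tilde z_e)} .
\]
Here the products defining $\sigma_X$ run over the constituents and operations in $X$. The sign $\doteq$ means equality up to a constant and a factor $\prod_jh(u_j)$ with $h$ positive and continuous.

The statement is clear for a constituent. A M\"obius map preserves it, since the Jacobian and the change in $\Delta$ are factors of the permitted kind. For sums and products we use the following fact. For diagonal $\Lambda=\operatorname{diag}(u_j)$, the second-order term of $\tr I(\Lambda+S)$ is
\[
\frac12\sum_{j,k}\frac{I'(u_j)-I'(u_k)}{u_j-u_k}\,|S_{jk}|^2,
\]
with $I''(u_j)$ as the coefficient when $j=k$.

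For $H=X+Y$, convolve the two densities of the form~\eqref{ind}. The exponent is $-N[\tr I_X(X)+\tr I_Y(H-X)]$. Let $H=\operatorname{diag}(x_j)$ lie in a sufficiently small ball around $x^0\1$. The bracket then has a unique minimum, which is nondegenerate, at $X=\operatorname{diag}(u(x_j))$. Laplace's method applies uniformly in $H$, and the mass outside this ball is exponentially small. The diagonal entries of $X$ contribute a factor of the permitted kind. The complex entry associated with the eigenvalues $x,\tilde x$ contributes the reciprocal of
\begin{equation}
\label{hess}
\frac{z-\tilde z}{u-\tilde u}+\frac{z-\tilde z}{w-\tilde w}=\frac{(z-\tilde z)(x-\tilde x)}{(u-\tilde u)(w-\tilde w)} .
\end{equation}
Therefore $\sigma_H=\sigma_X\sigma_Y/(z-\tilde z)$, as required.

For $H=X\star Y$, fix $H$ and integrate over $S=Y^{-1}$. The Jacobians are powers of $\det S$. Near the base point $H$ has a definite sign, and $X$ has the eigenvalues of $\pm|H|^{1/2}S|H|^{1/2}$. The function to be minimized is
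\[
\tr I_X\big(\pm|H|^{1/2}S|H|^{1/2}\big)+\tr I_Y(S^{-1}),
\]
and its minimum is at $S=\operatorname{diag}(1/w(x_j))$. Using Eq.~\eqref{mult} and $x=uw$, the coefficient of an off-diagonal entry is
\[
x\tilde x\,\frac{z/u-\tilde z/\tilde u}{u-\tilde u}+w\tilde w\,\frac{zw-\tilde z\tilde w}{w-\tilde w}
=w\tilde w\,\frac{(z-\tilde z)(x-\tilde x)}{(u-\tilde u)(w-\tilde w)} .
\]
This differs from Eq.~\eqref{hess} only by a factor of the permitted kind. The induction is complete.

Passing from the matrix density of $H$ to its eigenvalue density multiplies by $\Delta^2$, and $(x-\tilde x)\sigma_H=\Pi$. Choose $J$ so small that $n\sup_JI_H<\varepsilon/2$. The remainder then stays negligible in $L^1$ after multiplication by $e^{N\sum I_H(\lambda_j)}$, which gives Eq.~\eqref{limit}. The positivity of $P_N$ follows because the remainder is a positive measure and $\Phi_H>0$.\qed

\end{document}
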